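# Tight limits for linear formulations of Ordered Weighted Average perfect matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ordered Weighted Average (OWA) optimization aggregates $p$ linear objectives by weighting their sorted values. This paper studies how strong the linear programming bound of such a problem can be. A formulation may depend arbitrarily on the graph, the cost matrix and the weights. Its gap is measured over all non-negative costs added in common to the objectives, and these added costs enter only its objective function. We associate an explicit number $\Gamma(\omega)$ with each non-negative weight vector $\omega$. For perfect matchings of $K_{n,n}$, a standard formulation with $p!\,(n^2+p)$ inequalities has gap at most $\Gamma(\omega)$. We prove that, for large $n$, $p\le n^c$ and suitable 0/1 costs, no formulation with fewer than $2^{n^c}$ inequalities has gap below $(1-n^{-c})\Gamma(\omega)$, where $c>0$ is an absolute constant. The threshold equals $p$ for the maximum and $\max\{p-1,\alpha p\}$ for the Hurwicz criterion with parameter $\alpha>0$. In contrast, for fixed $p$ and all non-negative weights, shortest paths have formulations of polynomial size and gap $1+\varepsilon$. No complexity assumption is used.

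## 1 Introduction

A combinatorial problem with several objectives usually has too many Pareto solutions for all of them to be examined. One remedy is to aggregate the objectives. The Ordered Weighted Average (Yager, 1988) sorts the objective values and weights them by position. It includes the maximum, the mean, the quantiles and the Hurwicz criterion.

Fernández, Pozo and Puerto (2013) developed a catalogue of formulations and valid inequalities for OWA problems, and tested it on shortest paths and perfect matchings. They observed large gaps at the root node, and found that performance depends on the combinatorial object. They proposed to look for formulations with tighter linear programming (LP) bounds. This raises two questions. How tight can the bound of a formulation of reasonable size be? And does the answer really depend on the object?

The known algorithms suggest that both objects should have strong formulations. For non-increasing weights summing to one, a single-objective problem gives approximation ratio $p\omega_1$ (Kasperski and Zieliński, 2015; see also Chassein et al., 2018), and much better ratios are possible. For fixed $p$, both objects have fully polynomial approximation schemes, randomized in the case of matchings (Mulmuley et al., 1987; Papadimitriou and Yannakakis, 2000). For the maximum of arbitrarily many objectives, polylogarithmic ratios are attainable in quasi-polynomial time for paths (Li et al., 2024) and for bipartite perfect matchings (Bamas et al., 2025).

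We show that formulations behave differently. As usual in the theory of extended formulations, we require one system of constraints to serve a family of objective functions. Here the family is obtained by adding a common non-negative cost vector to all $p$ objectives. In this model, and for every fixed non-negative weight vector, we obtain the following answer.

- For shortest paths, polynomial size suffices for gap $1+\varepsilon$.
- For bipartite perfect matchings, the best worst-case gap attainable with polynomial size is an explicit number $\Gamma(\omega)$. It is attained by modeling the ordering exactly and simply relaxing the matching variables. Even $2^{n^c}$ inequalities cannot improve it asymptotically.

The upper bounds use standard techniques. The main contribution is the lower bound, which also holds when $p$ grows up to $n^c$. In that range it shows that formulations of this size cannot asymptotically beat the elementary factor $p$ for min-max assignment.

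The closest earlier results concern exact or nearly exact descriptions. Rothvoss (2017) proved that the matching polytope of a complete graph has exponential extension complexity, and Braun and Pokutta (2015) extended this to relative error of order $1/n$. Jia et al. (2023) obtained an exponential bound for bipartite perfect matchings with a prescribed number of red edges. To the best of our knowledge, no gap bounded away from one was known for bipartite matchings with several objectives. Our proof follows the strategy of Chan et al. (2016) and Kothari et al. (2017), which turns locally consistent distributions into lower bounds for all linear programs. We construct such distributions for an OWA instance and embed them in a bipartite graph. The embedding uses correlated pairs of instances and solutions, so we also need a version of the strategy for such pairs.

Section 2 defines the gap of a formulation and the number $\Gamma(\omega)$. Section 3 gives the formulations that attain the upper bounds. Section 4 proves the lower bound, and Section 5 concludes.

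## 2 The OWA problem and the gap of a formulation

Let $Q\subseteq\{0,1\}^E$ be a non-empty feasible set, and let $C\in\mathbb R_+^{p\times E}$ have rows $C^1,\dots,C^p$. Let $\omega\in\mathbb R^p_+$ have sum one, and write $W_k=\omega_1+\dots+\omega_k$, with $W_0=0$. If $y\in\mathbb R^p_+$ is sorted as $y_{\sigma_1}\ge\dots\ge y_{\sigma_p}$, and $y_{\sigma_{p+1}}=0$, then

$$OWA_\omega(y)=\sum_{k=1}^p\omega_ky_{\sigma_k}=\sum_{k=1}^pW_k\,(y_{\sigma_k}-y_{\sigma_{k+1}}).\tag{1}$$

For $d\in\mathbb R^E_+$, let

$$OPT(d)=\min_{x\in Q}\ \{OWA_\omega(Cx)+dx\}.$$

This is the optimal value of the OWA problem with cost rows $C^i+d$.

A *formulation* for $(Q,C,\omega)$ is a system of linear equations and inequalities in variables $(x,\theta,u)$ such that, for each $x\in Q$, the point $(x,OWA_\omega(Cx),u)$ is feasible for some $u$. Its *size* is the number of inequalities. Let $LP(d)$ be the infimum of $\theta+dx$ over the system. The formulation has *gap at most $\rho$* if

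$$OPT(d)\le\rho\,LP(d)\qquad\text{for all }d\in\mathbb R_+^E.$$

The constraints may depend on $(Q,C,\omega)$ in any way, but not on $d$. Some requirement of this kind is necessary, since the single inequality $\theta\ge OPT(0)$ closes the gap for $d=0$.

Let $\check W$ be the greatest convex function on $\{0,\dots,p\}$ with $\check W\le W$, and define

$$\Gamma(\omega)=\max\{W_k/\check W_k:\ W_k>0\}.$$

If $\check W_k<W_k$, there are indices $k_1<k<k_2$ such that

$$\check W_k=W_{k_1}+\frac{k-k_1}{k_2-k_1}\,(W_{k_2}-W_{k_1}).\tag{2}$$

In particular $\check W_k\ge W_k/p$, so $1\le\Gamma(\omega)\le p$.

**Example 1.** Take $p=3$ and the Hurwicz weights $\omega=(0.8,0,0.2)$. Then $W=(0,0.8,0.8,1)$ and $\check W=(0,\frac13,\frac23,1)$, so $\Gamma(\omega)=2.4$. This is the ratio between the value $0.8$ of each unit vector and the value $1/3$ of their average.

Table 1 lists the values for the usual criteria.

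| Criterion | $\Gamma(\omega)$ |
|---|---|
| Maximum | $p$ |
| Non-increasing weights | $p\omega_1$ |
| Hurwicz, $\alpha\max+(1-\alpha)\min$, with $0<\alpha\le1$ and $p\ge2$ | $\max\{p-1,\alpha p\}$ |
| $k$-th largest value | $p-k+1$ |
| Non-decreasing weights | $1$ |

*Table 1: Values of $\Gamma(\omega)$.*

## 3 Basic formulations and their properties

### 3.1 A formulation for any combinatorial object

**Proposition 1.** *If $\operatorname{conv}Q$ is described by equations and $s$ inequalities, then $(Q,C,\omega)$ has a formulation of size at most $p!\,(s+p)$ and gap at most $\Gamma(\omega)$.*

*Proof.* We use the disjunctive construction of Balas (1979). For each permutation $\sigma$, introduce $\lambda_\sigma\ge0$ and $x^\sigma\in\lambda_\sigma\operatorname{conv}Q$, with $C^{\sigma_1}x^\sigma\ge\dots\ge C^{\sigma_p}x^\sigma$. Add the equations

$$\sum_\sigma\lambda_\sigma=1,\qquad x=\sum_\sigma x^\sigma,\qquad \theta=\sum_\sigma\sum_k\omega_kC^{\sigma_k}x^\sigma.$$

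Then $LP(d)$ is the minimum of $OWA_\omega(Cx)+dx$ over $\operatorname{conv}Q$.

The weights $\check\omega_k=\check W_k-\check W_{k-1}$ are non-negative and non-decreasing. Hence $OWA_{\check\omega}$ is a minimum of linear functions, and is concave. By (1), $OWA_{\check\omega}\le OWA_\omega\le\Gamma(\omega)\,OWA_{\check\omega}$. A concave function attains its minimum over $\operatorname{conv}Q$ at a point of $Q$. Therefore

$$LP(d)\ge\min_{x\in Q}\{OWA_{\check\omega}(Cx)+dx\}\ge OPT(d)/\Gamma(\omega).\qquad\square$$

**Remark 1.** For non-increasing weights, the linearization of Ogryczak and Śliwiński (2003) gives the same bound with size $s+O(p^2)$.

### 3.2 The shortest path problem

For paths, the usual rounded dynamic program can be written as a flow problem, in the manner of Martin et al. (1990).

**Proposition 2.** *Let $Q$ be the set of simple paths between two vertices of an $n$-vertex graph. Let $C$ have entries in $\{0,\dots,U\}$, where $U\ge1$, and let $0<\varepsilon\le1$. For every $\omega$ there is a formulation of size $O(n|E|)\,[O(n\log(2nU)/\varepsilon)]^p$ and gap at most $1+\varepsilon$.*

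*Proof.* Build an acyclic network with nodes $(v,\ell,y)$, where $v$ is a vertex, $\ell<n$ counts edges and $y$ is a rounded cost vector. Start at the origin with $\ell=0$ and $y=0$. Traversing an edge adds its costs to $y$ and rounds each positive entry down to a power of $1+\varepsilon/(2n)$. Each copy $(v,\ell,y)$ of the destination has an arc to a sink, of value $OWA_\omega(y)$.

Send one unit of flow. Let $x_e$ be the total flow on the copies of $e$, and require $\theta$ to be at least the flow-weighted value of the final arcs. This is a formulation because costs are rounded down.

Each route of the network projects to a walk whose true costs are at most $1+\varepsilon$ times the rounded ones. The walk contains a simple path, and all costs are non-negative. Decomposing the flow into routes gives $OPT(d)\le(1+\varepsilon)LP(d)$. $\square$

## 4 The perfect matching problem

From now on $Q$ is the set of perfect matchings of $K_{n,n}$. Its convex hull is described by equations and $n^2$ inequalities. We prove the lower bound in a stronger form, in which $b$ of the auxiliary variables may be kept binary. Ordinary formulations have $b=0$.

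**Theorem 3.** *Let $c=1/1000$. There is an absolute constant $n_0$ with the following property. Let $n\ge n_0$ and $p\le n^c$, and let $\omega\in\mathbb R^p_+$ have sum one and $\Gamma(\omega)>1$. Then there is a 0/1 matrix $C$ such that every formulation for $(Q,C,\omega)$ with $s$ inequalities, $b$ binary variables and $2^b\max\{s,1\}\le2^{n^c}$ has a feasible point $(x,\theta,u)$ satisfying*

$$x\in\operatorname{conv}Q,\qquad\theta=OWA_\omega(Cx),\qquad OPT(d)>(1-n^{-c})\,\Gamma(\omega)\,(\theta+dx)$$

*for some $d\ge0$.*

The vectors $d$ will force every cheap matching to route one unit through one of several long lanes. Each lane is expensive, whereas an equal mixture of the lanes is cheap. Small formulations will be unable to exclude this mixture.

### 4.1 The instance

Let $k$ attain $\Gamma=\Gamma(\omega)$. Take $k_1,k_2$ as in (2), and put $r=k_2-k_1\ge2$. For each of the $r$ cyclic intervals of length $k-k_1$ in $\{k_1+1,\dots,k_2\}$, form the 0/1 vector with ones on that interval and on $\{1,\dots,k_1\}$. These vectors $y^1,\dots,y^r$ and their average $\bar y$ satisfy

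$$OWA_\omega(y^i)=W_k,\qquad OWA_\omega(\bar y)=\check W_k=W_k/\Gamma.\tag{3}$$

Let $g$ be the largest multiple of four not exceeding $n^{1/900}$, and set

$$L=24g^3,\quad m=2rg^2L,\quad H=4g^2L,\quad q=r(m-1)+3,\quad M=H(q-1),\quad h=M^{72}.$$

For large $n$ we have $r\le p\le g$, $q\le M=O(g^{12})$ and $2Mqh+1\le n$.

**Labels and types.** There are $r$ *lanes*. Lane $i$ is a sequence of labels $\mathsf S=v_{i0},v_{i1},\dots,v_{im}=\mathsf T$, and different lanes share only $\mathsf S$ and $\mathsf T$. With one additional *blank* label, there are $q$ labels. A *type* is an ordered pair of labels, called its tail and its head. At position $(i,j)$, $1\le j\le m$, we have the *forward* type $(v_{i,j-1},v_{ij})$ and the *backward* type $(v_{ij},v_{i,j-1})$. A type $(v,v)$ is a *loop*.

**Items.** The indices $0,\dots,M-1$ are called *items* and are divided into classes. Item $0$ forms its own class. For each $i\le r$, exactly $m/r+2gL=(1+1/g)m/r$ items have *color* $i$. The remaining items are *neutral*.

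**Costs.** In $K_{n,n}$, choose disjoint *blocks* $U_j,V_j$ for all items $j$, each with $qh$ left and $qh$ right vertices. There are $N=2M$ blocks. Choose a further left vertex $s^*$ and a further right vertex $t^*$, and call all other vertices *spare*. If item $j$ has color $i$, every edge from a left vertex of $U_j$ to a right vertex of $V_j$ has color $i$ and cost vector $y^i$. All other edges are neutral and have cost zero. This defines $C$.

**Labelings.** Let $\mathcal A$ be the set of labelings of one block in which each label occurs $h$ times on each side. Extend each $a\in\mathcal A^N$ by giving label $\mathsf S$ to $s^*$, label $\mathsf T$ to $t^*$, and the blank label to the spare vertices. The type of an edge is the pair formed by its left and right labels.

A neutral edge is *allowed* if its type is a loop or is backward. An edge of color $i$ is allowed if its type is forward in lane $i$. All other edges are *forbidden*, and $f_a$ denotes their incidence vector.

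**Property 4.** *For every $a\in\mathcal A^N$ we have $OPT(mW_kf_a)\ge mW_k$.*

*Proof.* It suffices to consider a perfect matching $x$ with no forbidden edge. Regard the types of its edges as arcs between labels. Outdegree minus indegree equals $1$ at $\mathsf S$, $-1$ at $\mathsf T$ and $0$ elsewhere. Hence the arcs contain a simple path from $\mathsf S$ to $\mathsf T$. This path is an entire lane $i$, so $Cx\ge my^i$. Now apply (3). $\square$

**A family of matchings.** Let $\mathcal O$ be the set of ways of numbering each side of a block by $0,\dots,qh-1$. Vertices with numbers below $M$ are *ports*. Each $o\in\mathcal O^N$ defines a perfect matching $x(o)$ as follows. Within each block, non-port vertices with equal numbers are matched. The spare vertices are matched in a fixed way. For all items $j,j'$ we add two *wires*:

- left port $j'$ of $U_j$ is matched to right port $j$ of $V_{j'}$;
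- left port $j'$ of $V_j$ is matched to right port $j$ of $U_{j'}$.

Finally, the wire from $U_0$ to $V_0$ is replaced by two wires, joining its left end to $t^*$ and $s^*$ to its right end. All these matchings have the same outcome vector,

$$Cx(o)=y^0:=(1+1/g)\,m\bar y.\tag{4}$$

**States.** A *state* of a block is a pair $(v,j')$, where $v$ is a non-blank label and $j'$ is an item. It prescribes labels for the ports of the block. In $U_j$, left port $j$ and right port $j'$ receive $v$. In $V_j$, right port $j$ and left port $j'$ receive $v$. All other ports are blank. A vector $z$ of states therefore determines the number $\phi(z)$ of forbidden wires. This number is a sum of terms, each depending on at most two blocks.

### 4.2 Locally consistent distributions

We use sampling without replacement from a population with fractional counts, as in the knapsack lower bound of Grigoriev (2001). Counts below one would produce negative probabilities. We compensate for this by raising the counts at a few random positions. Write $(t)_j=t(t-1)\cdots(t-j+1)$.

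**Lemma 5.** *For every set $I$ of at most $g/2$ blocks there is a probability distribution $\pi_I$ on their states, with the following properties.*

1. *If $I'\subseteq I$, then $\pi_{I'}$ is the marginal of $\pi_I$.*
2. *Under $\pi_I$, every wire whose ports lie in blocks of $I$ is allowed.*

*Proof.* In each lane, independently, choose $2g$ positions uniformly at random. Let $B$ be the set of chosen positions. We assign a class and a real count $n_\tau$ to the following types.

- The forward type at a position of lane $i$ has color $i$. Its count is $1/r+L$ if the position is in $B$, and $1/r$ otherwise.
- The backward type at a position is neutral. Its count is $L$ if the position is in $B$, and $0$ otherwise.
- The type $(\mathsf T,\mathsf S)$ has the class of item $0$ and count $1$.

These counts form a circulation. Each non-blank loop is neutral, and its count is chosen so that the total count leaving its label, and hence entering it, is $H$. The counts in each class $\gamma$ then sum to the number $N_\gamma$ of items in the class.

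A *pattern* consists of at most $g$ items, a type of the appropriate class for each of them, and some disjoint *links*. A link is a pair $\{V_j,U_{j'}\}$ such that $j,j'$ belong to the pattern and the head of the type of $j$ is the tail of the type of $j'$. This common label is the label of the link. Suppose that the pattern has $e_\tau$ items of type $\tau$, $e_\gamma$ items of class $\gamma$ and $l_v$ links of label $v$. Its *weight* is

$$\frac{\mathbb E_B\prod_\tau(n_\tau)_{e_\tau}}{\prod_\gamma(N_\gamma)_{e_\gamma}\ \prod_v(H)_{l_v}}.\tag{5}$$

*The weights are non-negative.* Every loop count lies between $H-1-gL$ and $H$. If the pattern has $e_0$ loops, their contribution to the product in the numerator thus lies between $H^{e_0}/2$ and $H^{e_0}$.

Let $Z$ be the set of positions whose forward or backward type occurs in the pattern. Let $Z_2\subseteq Z$ contain those whose forward type occurs at least twice. Write the numerator as $\sum_{Y\subseteq Z}t(Y)$, where $t(Y)$ is the contribution of the event $B\cap Z=Y$. If $Y\supseteq Z_2$, then $t(Y)\ge0$.

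Consider adding to $Y$ one position of $Z_2\setminus Y$. As $|Z|\le g$, the probability of the old event is at most $m/g$ times that of the new one. If the backward type at this position occurs, then $t(Y)=0$. Otherwise the forward type occurs $e$ times, with $2\le e\le g$, and the old and new factors have ratio

$$\frac{|(1/r)_e|}{(L+1/r)_e}\le\frac{(e-1)!}{(L/2)^e}\le\frac4{L^2}.$$

Since $4m/(gL^2)\le1/(3g)$, we obtain

$$|t(Y)|\le2\,(3g)^{-|Z_2\setminus Y|}\ t(Y\cup Z_2).$$

Group the sets $Y$ according to $Y\cup Z_2$. Each group has a non-negative sum, because $2\big((1+\frac1{3g})^g-1\big)<1$.

*The weights are consistent.* Two operations preserve total weight, even for fixed $B$. The first adds a specified new item of class $\gamma$ and sums over its types. It multiplies the weight by

$$\sum_{\tau\text{ of class }\gamma}\frac{n_\tau-e_\tau}{N_\gamma-e_\gamma}=1.$$

The second takes an unlinked block $V_j$ of an item of the pattern, with head $v$, and sums over all ways of linking it. Let $e$ be the number of items of the pattern with tail $v$. There are $e-l_v$ possible partners among them. The partner may also be a new item, of any type with tail $v$. The weight is multiplied by

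$$\frac{(e-l_v)+\sum_{\tau\text{ with tail }v}(n_\tau-e_\tau)}{H-l_v}=1.$$

The same calculation applies to an unlinked block $U_j$.

Call a pattern an *$I$-pattern* if every block of $I$ is linked, every link meets $I$, and every item of the pattern has a linked block. Such a pattern has at most $2|I|\le g$ items. When one block is added to $I$, each new pattern arises from a unique $I$-pattern, either unchanged or through the two operations. Starting from the empty pattern, it follows that (5) defines consistent probability distributions on $I$-patterns.

A link $\{V_j,U_{j'}\}$ of label $v$ gives state $(v,j')$ to $V_j$ and state $(v,j)$ to $U_{j'}$. This defines $\pi_I$ and proves the first property. A wire from $U_j$ to $V_j$, with $j\ne0$, receives the type of item $j$. Every other wire is neutral and receives equal labels at its ends. This proves the second property. $\square$

### 4.3 Hiding the state of a block

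Given a state, define a distribution on $\mathcal A\times\mathcal O$ as follows. Choose the numbering uniformly, and label the ports as the state prescribes. Independently, choose a uniform word $w$ of length $qh-M$ that completes every label count to $h$. Use $w$ to label the non-port vertices on both sides, in their numbered order. Both marginals of this distribution are uniform. The construction is related to the hidden matching problem (Gavinsky et al., 2007).

We say that a distribution with uniform marginals has *correlation at most $\lambda$* if, for all real functions $F$ and $G$,

$$|\mathbb E[F(a)G(o)]-\mathbb EF\;\mathbb EG|\le\lambda\|F\|_2\|G\|_2,$$

where the norms refer to the uniform probability measures. The next proof treats representations of large and small dimension separately, as Amireddy et al. (2025) do for a fixed alphabet.

**Lemma 6.** *For every state, the correlation is $O(M^{-15/2})$.*

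*Proof.* Put $\nu=qh$, and let $\mathcal X$ be the set of words of length $\nu$ with $h$ copies of each label. The *table* of two such words counts, for each pair of labels, the positions at which that pair occurs. For a table $\Theta$, let $T_\Theta$ be the operator that averages a function on $\mathcal X$ over the words having table $\Theta$ with a given word. It is doubly stochastic and commutes with the symmetric group $S_\nu$. Let $t_\Theta\le1$ be its norm on functions of mean zero.

Draw two labelings independently given the numbering, using words $w$ and $w'$. Their left sides and their right sides have the same table $\Theta$. Given $w$ and $w'$, the two sides are permuted independently and uniformly. Hence, for $F$ of mean zero,

$$\|\mathbb E[F\mid o]\|_2^2=\mathbb E_\Theta\langle F,(T_\Theta\otimes T_\Theta)F\rangle\le\|F\|_2^2\ \mathbb E\,t_\Theta.$$

It suffices to prove that $\mathbb E\,t_\Theta=O(M^{-15})$.

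Each entry of $\Theta$ is a shifted hypergeometric variable, with mean $h/q+O(M)$ and variance at most $h$. By Chebyshev's inequality, except with probability $q^2h^{-1/2}$,

$$\text{all entries of }\Theta\text{ equal }\tfrac hq\big(1+O(qh^{-1/4})\big).\tag{6}$$

Let $\Pi(\Theta)$ be the probability of the table $\Theta$ for two independent uniform words of $\mathcal X$. Then $\operatorname{tr}(T_\Theta^*T_\Theta)=1/\Pi(\Theta)$. A uniform word begins with the $M$ prescribed port labels with probability at least $\nu^{-M}$, so $\Pi(\Theta)\ge\nu^{-M}\Pr(\Theta)$. There are at most $\nu^{q^2}$ tables. Thus, except with probability $1/\nu$,

$$\operatorname{tr}(T_\Theta^*T_\Theta)\le\nu^{M+q^2+1}.\tag{7}$$

Assume (6) and (7), and put $j=2(M+q^2+2)$. Take an irreducible $S_\nu$-module in the top eigenspace of $T_\Theta^*T_\Theta$ on functions of mean zero. We use three standard facts about its Young diagram (Sagan, 2001).

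- The diagram has at most $q$ rows, so its first row has length at least $h$.
- The dimension of the module is the number of standard tableaux of the diagram.
- If the first row has length at least $\nu-j$, the module contains a non-zero vector fixed by $S_{\nu-j}$.

Suppose that at least $j$ boxes lie below the first row. Consider a subdiagram with $h$ boxes in the first row and $j$ boxes below it. Put $1,\dots,j$ at the start of the first row. Any $j$ of the other $h$ entries can then be placed below that row. The dimension is therefore at least $\binom hj\ge(h/j)^j\ge\nu^{j/2}$, and (7) gives $t_\Theta^2\le1/\nu$.

Otherwise the module contains a non-zero function $F$ of the first $j$ letters. Reveal these letters one at a time in the word sampled by $T_\Theta$, from any starting word. By (6), every conditional probability is $\frac1q(1+O(qh^{-1/4}))$. The same holds for a uniform word. The two laws of the first $j$ letters thus have ratio $1+O(jqh^{-1/4})=1+O(M^{-15})$. Since $F$ has mean zero, $|T_\Theta F|\le O(M^{-15})\|F\|_2$ everywhere.

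In both cases $t_\Theta=O(M^{-15})$. The two exceptional probabilities are also $O(M^{-15})$. $\square$

For a state vector $z$, let $\mu_z$ be the product of the block distributions, viewed on $\mathcal A^N\times\mathcal O^N$. Under $\mu_z$, every edge of $x(o)$ other than a wire is a neutral loop. Consequently,

$$f_a\,x(o)=\phi(z)\quad\text{with probability one under }\mu_z.\tag{8}$$

### 4.4 Products of sets of labelings and numberings

Put $D=g/4$ and $K=2(2N+1)^2$. For large $n$, Lemma 6 bounds every block correlation by $1/(NK^3)$. The following lemma adapts the rectangle decompositions of Göös et al. (2016) and Kothari et al. (2017) to the correlated measures $\mu_z$.

**Lemma 7.** *Let $A\subseteq\mathcal A^N$ and $B\subseteq\mathcal O^N$. The function $z\mapsto\mu_z(A\times B)$ differs everywhere by at most $4K^{-D}$ from a sum of non-negative functions, each depending on at most $2D$ blocks.*

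*Proof.* The *density* of a set is its uniform probability. Call a set of density $\alpha$ *flat* if, whenever the coordinates in a set $J$ are fixed, the resulting section has density at most $K^{2|J|}\alpha$.

We partition $A\times B$ by a tree that does not depend on $z$. A node consists of a set $I$ of blocks, fixed values $(a_I,o_I)$, and a product $A'\times B'$ on the remaining blocks. The root has $I=\emptyset$ and product $A\times B$. A node with $|I|>D$ is not processed. Every other node is processed as follows.

While $A'$ has density at least $K^{-D}$ and is not flat, choose $J$ and $a_J$ violating flatness. For each value of $o_J$, create a child by fixing $(a_J,o_J)$ and taking the corresponding sections of $A'$ and $B'$. Then delete from $A'$ the elements that agree with $a_J$. When this stops, do the same with the roles of $A'$ and $B'$ exchanged. We call the remaining product the *residue* of the node.

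Give each node the weight $w(z)=\mu_z(a_I,o_I)$, the probability of its fixed values. This weight depends only on $z_I$.

Consider a deletion that lowers the density of $A'$ from $\alpha$ to $\alpha'$. The marginals of $\mu_z$ are uniform, so the children created by this deletion have total weight

$$w\,|\mathcal A|^{-|J|}\le w\,K^{-2|J|}\,\frac{\alpha-\alpha'}\alpha.$$

Over all deletions from $A'$, the fractions $(\alpha-\alpha')/\alpha$ sum to at most $1+D\ln K\le K/4$. The same holds for $B'$. As $|J|\ge1$, the sum of $wK^{|I|}$ over the children of a node is at most half its value at the node. Hence, for every $z$,

$$\sum_{\text{nodes}}w(z)\,K^{|I|}\le2.\tag{9}$$

In particular, the unprocessed nodes contribute at most $2K^{-D}$ to $\mu_z(A\times B)$.

A residue with a side of density below $K^{-D}$ contributes at most $wK^{-D}$, again because the marginals are uniform. In any other residue both sides are flat, with densities $\alpha$ and $\beta$. Write the density of the distribution of block $i$, relative to the uniform measure, as $1+e_i$. Expanding the product over the free blocks, the contribution of the residue is

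$$w(z)\,\alpha\beta\Big(1+\sum_{J\ne\emptyset}\eta_J(z_J)\Big),\qquad \eta_J=\Big\langle F_J,\Big(\bigotimes_{i\in J}e_i\Big)G_J\Big\rangle.$$

Here $F_J$ and $G_J$ are the marginal densities on $J$ of the uniform distributions on the two sides. They have mean one and are bounded by $K^{2|J|}$, so their 2-norms are at most $K^{|J|}$. Each kernel $e_i$ has operator norm at most $1/(NK^3)$. Thus $\|\eta_J\|_\infty\le(NK)^{-|J|}$.

Discarding the terms with $|J|>D$ changes the contribution by at most $wK^{-D}$. Summing over $1\le|J|\le D$, the remaining bracket equals

$$\Big(1-\sum_J\|\eta_J\|_\infty\Big)+\sum_J\big(\|\eta_J\|_\infty+\eta_J\big).$$

Every summand is non-negative, and its product with $w$ depends on at most $2D$ blocks. By (9), the errors over all residues sum to at most $2K^{-D}$. $\square$

### 4.5 The lower bound

**Proposition 8.** *Suppose that $f_a\,x(o)-g^{-2}=\sum_{t=1}^RF_t(a)G_t(o)$ for all $a\in\mathcal A^N$ and $o\in\mathcal O^N$, where all $F_t$ and $G_t$ are non-negative. Then $R\ge2^{g/4}/(4ng^2)$.*

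*Proof.* Fix a state vector $z^0$. For a function $\psi$ of the states, define

$$\Lambda(\psi)=\sum_{|J|\le2D}\ \sum_{I\subseteq J}(-1)^{|J\setminus I|}\ \mathbb E_{z_I\sim\pi_I}\,\psi(z_I,z^0_{\bar I}),$$

where $\bar I$ is the complement of $I$. Counting terms gives $|\Lambda(\psi)|\le(2N+1)^{2D}\|\psi\|_\infty$.

Suppose that $\psi$ depends only on a set $J_0$ of at most $2D$ blocks. By the consistency in Lemma 5, the inner sum vanishes unless $J\subseteq J_0$. Inclusion–exclusion then gives $\Lambda(\psi)=\mathbb E_{\pi_{J_0}}\psi$. It follows that $\Lambda(1)=1$ and $\Lambda(\phi)=0$. Together with Lemma 7, it also follows that

$$\Lambda\big(z\mapsto\mu_z(A\times B)\big)\ge-4K^{-D}(2N+1)^{2D}=-4\cdot2^{-D}.\tag{10}$$

Each product $F_tG_t$ is bounded by $n$, so it equals $n$ times a product of two functions with values in $[0,1]$. Taking level sets, it is $n$ times an average of indicators of sets $A\times B$. Take expectations under $\mu_z$ in the assumed identity and apply $\Lambda$. By (8) and (10), $-g^{-2}\ge-4nR\,2^{-D}$. $\square$

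We finish with the factorization argument of Yannakakis (1991), in the form used for approximations by Braun et al. (2015).

*Proof of Theorem 3.* Add to the formulation the constraints

$$x\in\operatorname{conv}Q,\qquad Cx=y^0,\qquad\theta=OWA_\omega(y^0).$$

The new system has $s+n^2$ inequalities. By (4), every $x(o)$ extends to a feasible point of it. Fix one extension for each $o$.

Suppose that $f_ax\ge g^{-2}$ holds at all feasible points, for every $a$. Fix values of the binary variables that occur in one of these extensions. By Farkas' lemma, on the resulting polyhedron $f_ax-g^{-2}$ is a non-negative constant plus a non-negative combination of the slacks. The coefficients depend only on $a$ and on the fixed binary values. Evaluating at the chosen extensions gives an identity as in Proposition 8, with

$$R\le2^b(s+n^2+1)\le(n^2+2)\,2^{n^c}.$$

For large $n$ this is smaller than $2^{g/4}/(4ng^2)$, a contradiction.

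Hence some labeling $a$ and some feasible point satisfy $f_ax<g^{-2}$. Put $d=mW_kf_a$. By (3), (4) and $\Gamma\le g$,

$$\theta+dx<\Big(1+\frac1g\Big)\frac{mW_k}\Gamma+\frac{mW_k}{g^2}\le\Big(1+\frac2g\Big)\frac{mW_k}\Gamma.$$

Property 4 gives $OPT(d)\ge mW_k$. Finally, $(1+2/g)^{-1}\ge1-n^{-c}$ for large $n$. $\square$

**Remark 2.** The point in Theorem 3 is a fractional matching together with its correct OWA value. It therefore survives any further inequalities, even ones that depend on $d$, which are valid for all such pairs. This includes the bounds on individual and sorted objective values obtained by single-objective optimization, which Fernández et al. (2013) use as reinforcements.

## 5 Conclusions

We have determined the best worst-case LP bound for OWA bipartite perfect matching, among formulations that must serve all common non-negative additions to the costs. For each fixed non-negative weight vector, polynomial size attains gap $\Gamma(\omega)$, and size $2^{n^c}$ does no better asymptotically. For non-increasing weights the same holds for all $p\le n^c$. Shortest paths admit gap $1+\varepsilon$ for fixed $p$, so the two objects differ in a way that no choice of variables can remove.

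The lower bound concerns worst-case instances on complete bipartite graphs. It does not cover grids with random costs, or cuts and branching rules that use both the added costs and the integrality of the matching. Whether it extends to planar graphs or to semidefinite formulations remains open.
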